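\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kr}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{How Many Edge Weights Replace a Leader?\\ Exchange Laws for Controllability of Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An uncontrollable consensus network can be repaired by giving inputs to more agents or by changing the weights of existing edges. This paper determines the worst-case rate of exchange between the two. Consider $n$ single-integrator agents with positive weights, all reachable from $m$ leaders, and let $\kappa$ be the least number of additional leaders that gives controllability. Under directed topologies, the least number of weights to be changed lies between $\kappa$ and $\kappa(n-m)/(\kappa+1)$, and every integer in this range occurs. Under connected undirected topologies, $2\sqrt{3\kappa n}$ symmetric changes suffice, and the order $\sqrt{\kappa n}$ is necessary in the worst case for every $1\le\kappa\le n-2$. If the added leaders would complete a zero forcing set of such a graph, one link per leader suffices, and the links can be chosen without knowing the weights. For connected undirected networks with rational weights, a greedy algorithm finds the fewest links within a factor $2+\ln r$, where $r$ is the rank deficiency of the controllability matrix. Achieving a factor $(1-\varepsilon)\ln r$ is NP-hard.\\
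\textbf{keywords:} Multi-agent systems; Controllability; Leader selection; Weight adjustment; Zero forcing
\end{abstract}

\section{Introduction}

In a leader-follower network, a few agents receive external inputs and the others move only in response to their neighbors. Whether the whole network can then be steered has been a basic question since the work of Tanner \cite{Tanner}. The answer depends on both the topology and the weights, and it is delicate even for paths and cycles \cite{PN}. When it is negative, one remedy is to add leaders. Olshevsky \cite{Ol} showed that the fewest actuated states of a general linear system can be approximated within a logarithmic factor, and that this order is optimal unless P${}={}$NP. Zero forcing sets \cite{AIM,MZC} give leader sets that work for all weights.

A second remedy is to keep the leaders and change the weights. Structural controllability \cite{Lin,ZL} tells when this is possible if every weight may be changed. Poignard, Pereira and Pade \cite{PPP} showed that a perturbation of all weights of a connected undirected graph gives a simple Laplacian spectrum and eigenvectors without zero entries. Sparse modifications have been studied for zero patterns \cite{ZZ} and for numerically specified linear systems \cite{ZNDC}. The latter work proves NP-hardness and gives bounds and heuristic algorithms.

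Zhao, Guan and Wang \cite{ZGW} put the two remedies side by side for consensus networks and posed the weight adjustment problem: find the fewest existing edges whose weights must be changed. They treated the two remedies separately. Their Theorem 4 asserts that, with one leader, the number of edges equals the rank deficiency of the controllability matrix. The upper bound in that assertion is true. The equality, however, already fails for the first example of their paper (see Example \ref{ex:zgw}). This leaves open how the costs of the two remedies compare. If one more leader would suffice, how many weights may have to be changed instead?

This paper answers that question. Let $\kappa$ be the number of missing leaders. There are three contributions.

(i) For directed networks in which $m$ leaders reach all $n$ agents, the possible values of the least number of adjusted edges are exactly the integers from $\kappa$ to $\kappa(n-m)/(\kappa+1)$ (Theorem \ref{th:dir}). Thus one leader can be worth about $n/2$ weights, and never more.

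(ii) For connected undirected networks, the worst case is $\Theta(\sqrt{\kappa n})$, uniformly in $\kappa$ and $n$ (Theorem \ref{th:sqrt}). Leaders that complete a zero forcing set can be exchanged one for one (Theorem \ref{th:zf}).

(iii) For connected undirected networks with rational weights and symmetric adjustments, the best polynomial-time approximation ratio for weight adjustment is $(1+o(1))\ln r$ unless P${}={}$NP, where $r$ is the rank deficiency (Theorems \ref{th:greedy} and \ref{th:hard}).

The undirected results start from the fact that an adjusted link behaves like an input. This is close to known principles. Symmetric systems have no decentralized fixed modes beyond the centralized ones \cite{YWS}, local feedback can pass control to a single channel under a connectivity condition \cite{CM}, and Godsil \cite{Go} has considered edge vectors as inputs of a Laplacian. We give a short direct proof of the version needed here. The lower bounds in (ii) and (iii) come from one construction, which builds Laplacians with prescribed eigenvectors that are constant along most links.

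Section 2 formulates the problem. Sections 3 and 4 treat directed and undirected topologies. Section 5 applies the results to computing the fewest links. Examples are given in Section 6 and conclusions in Section 7. The construction is proved in the Appendix.

$\mathbf{Notations:}$ $e_i$ is the $i$-th coordinate vector, $\one$ is the all-ones vector, $\otimes$ is the Kronecker product, and $\adj$ is the adjugate. The smallest $A$-invariant subspace containing the vectors (or columns) $X$ is denoted by $\kr{A}{X}$. We often use that a constant vector $y$ is orthogonal to $\kr{A}{X}$ if and only if $y^T(sI-A)^{-1}X$ vanishes identically in $s$.

\section{Preliminaries and problem formulation}

\subsection{Graph theory}

Let $\G$ be a directed graph on $\V=\{1,\dots,n\}$, $n\ge2$, without loops or parallel edges. An edge $a=(j,i)$ points from $j$ to $i$ and has a weight $w_a>0$. Put $v_a=e_i-e_j$ and $E_a=e_iv_a^T$. The Laplacian matrix is $L=\sum_a w_aE_a$. By the matrix-tree theorem \cite{Ch}, for nonempty $U\subset\V$, the principal minor of $L$ on $\V\setminus U$ is the sum of $\prod_{a\in T}w_a$ over all spanning forests $T$ directed away from the root set $U$.

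The network is \emph{undirected} if each edge has a reverse edge of the same weight. Such a pair is called a \emph{link}. For a link $f=uv$ put $b_f=e_u-e_v$, with either sign. Then $L=\sum_f w_fb_fb_f^T$. The degree $\deg v$ is the number of links at $v$. A subset of $\V$ is a \emph{zero forcing set} if it grows to $\V$ under the following rule: when a member has exactly one neighbor outside the set, that neighbor is added.

\subsection{Problem formulation}

Consider the system
\begin{equation}\label{sys}
\dot x=-Lx+Bu,
\end{equation}
where the columns of $B$ are the vectors $e_i$ for $i$ in a set $\V_l$ of $m\ge1$ leaders. \emph{Throughout, every agent is assumed to be reachable from some leader.} Without this assumption no choice of weights gives controllability. The controllable subspace is $R=\kr{L}{B}$, and the rank deficiency is $r=n-\dim R$. By the PBH test, $r=0$ if and only if no left eigenvector of $L$ vanishes on $\V_l$.

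\begin{definition}
For system (\ref{sys}), let $\kappa$ be the least number of followers that must become leaders to give controllability. Let $\omega$ be the least number of edges that must receive new positive weights to give controllability with the original leaders.

In an undirected network, a set $F$ of links is a repair set if some positive symmetric weights on $F$, with all other weights unchanged, give controllability. The least size of a repair set is $\sigma$.
\end{definition}

\begin{problem}
$\mathbf{Exchange~problem}$: Determine how large $\omega$ and $\sigma$ can be for given $n$ and $\kappa$.
\end{problem}

An edge $(j,i)$ is called \emph{forward} if the distance from $\V_l$ to $i$ is one more than the distance from $\V_l$ to $j$. Every follower is entered by a forward edge.

\begin{lemma}\label{basic}
The following assertions hold.\\
1. If the columns of $A'-A$ lie in the span of $X$, then $\kr{A'}{X}=\kr{A}{X}$. Consequently, edges entering leaders have no effect on $R$, $\kappa$ or $\omega$.\\
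2. $\kappa\le\omega$, and $\omega\le2\sigma$ for undirected networks.\\
3. $\one\in R$.\\
4. If $a$ is a forward edge, then $v_a$ is not orthogonal to $R$.
\end{lemma}
Proof: 1. A subspace containing $X$ is $A$-invariant if and only if it is $A'$-invariant.

2. If adjusting some edges gives controllability, then by assertion 1 so does making their heads leaders. A link consists of two edges.

3. Delete the edges entering leaders. The space $W$ of vectors vanishing on $\V_l$ is then $L$-invariant. By the matrix-tree theorem $L$ is bijective on $W$, hence also on $R\cap W$. Split $\one=\one_l+\one_f$ into its leader and follower parts. Since $L\one_f=-L\one_l\in R\cap W$, we get $\one_f\in R$.

4. Let $a=(j,i)$, and let $\ell$ be a leader nearest to $j$, at distance $d$. The $j$-th entry of $(-L)^de_\ell$ is the total weight of the shortest paths from $\ell$ to $j$, which is positive. The $i$-th entry is $0$. $\square$

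\section{Exchange under directed topologies}

\subsection{The effect of one edge}

We need the inequality $\omega\le r$. It is stated for one leader in \cite{ZGW}, but the argument there also yields the false reverse inequality. We therefore prove it independently.

\begin{lemma}\label{gain}
If $r>0$, then $\dim\kr{L+tE_a}{B}>\dim R$ for some edge $a$ and some $t>0$. Hence $\omega\le r$.
\end{lemma}
Proof: (One leader) Let the leader be agent $1$, and delete the edges entering it. Put $x=(sI-L)^{-1}e_1$ and $p=\adj(sI-L)e_1$. Let $\chi$ and $g$ be the characteristic polynomials of $L$ on $R$ and on $\R^n/R$. Then $p=gq$, where $q=\chi x$ is a polynomial vector of degree $\dim R-1$. The entries of $q$ have no common factor. Otherwise $x$ would be proportional to a polynomial vector with fewer than $\dim R$ coefficients, and their span would contain $R$. Thus the greatest common divisor of the entries of $p$ is $g$, whose degree is the rank deficiency.

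Since $E_a$ has rank one, $\adj(sI-L-tE_a)e_1=p+tp_a$, where $p_a=\partial p/\partial w_a$. Suppose the lemma is false. Then, for each edge $a$ and each $t>0$, the entries of $p+tp_a$ have a monic common divisor $g_t$ of degree at least $r$. Let $S$ be the set of edges with $v_a\perp R$.

First let $a=(j,i)\notin S$. The vector $x_t=(sI-L-tE_a)^{-1}e_1$ satisfies
\[
x_t=x+t\,(v_a^Tx_t)\,(sI-L)^{-1}e_i .
\]
Since $v_a^Tx\ne0$ and $i\ne1$, it is not proportional to $x$ over $\R(s)$ when $t\neq0$. So the matrix $(p,p_a)$ has a nonzero $2\times2$ minor, and every $g_t$ divides this minor. It follows that $g_t=g_{t'}$ for some $t\ne t'$. This polynomial divides $p$ and $p_a$ and has degree at least $r$, so it equals $g$. Hence $g$ divides $p_a$.

Next let $a\in S$. Then $L+tE_a$ agrees with $L$ on $R$, so $\chi$ and $q$ do not change with $w_a$. The polynomial $g$ becomes $g+th_a$ with $\deg h_a<r$, and $p_a=h_aq$.

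The vector $p$ is homogeneous of degree $n-1$ in $s$ and the weights together. Euler's identity gives $sp'+\sum_aw_ap_a=(n-1)p$, where the prime denotes $\partial/\partial s$. Modulo $g$, this reads $(sg'+\sum_{a\in S}w_ah_a)q\equiv0$. As the entries of $q$ have no common factor, $g$ divides the bracket. Comparing leading coefficients,
\begin{equation}\label{euler}
sg'+\sum_{a\in S}w_ah_a=rg .
\end{equation}
Let $Z=\sum_Tw(T)$, where $T$ runs over the spanning trees rooted at $1$ and $w(T)=\prod_{a\in T}w_a$. Since $\one\in R$, we have $\chi(0)=0$, and the matrix-tree theorem gives $\chi'(0)g(0)=(-1)^{n-1}Z\neq0$. Thus $h_a(0)/g(0)=Z^{-1}\partial Z/\partial w_a$ for $a\in S$. Setting $s=0$ in (\ref{euler}) yields
\[
r=\frac1Z\sum_T|T\cap S|\,w(T).
\]
The vectors $v_a$ with $a\in T\cap S$ are independent and lie in $R^\perp$, so $|T\cap S|\le r$ for every $T$. A tree of forward edges has $T\cap S=\emptyset$ by Lemma \ref{basic}. The right-hand side is therefore less than $r$, a contradiction.

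(Several leaders) Let $1\in\V_l$, and consider the matrices $L'=L+BK$ with $K\one=0$. Heymann's lemma \cite{He} states that a controllable pair can be made controllable from any nonzero vector in the range of its input matrix by state feedback. Apply it on $R/\spn\{\one\}$ and extend the feedback linearly. This gives a $K$ with $K\one=0$ and
\[
\kr{L'}{e_1}+\spn\{\one\}=R .
\]
The left-hand side always lies in $R$, so equality fails only on a proper algebraic set of matrices $K$. We may therefore also require that all off-diagonal entries in the leader rows of $L'$ are negative. Then $L'$ is the Laplacian of a network in which agent $1$ reaches every agent, and $\kr{L'}{e_1}=R$ by Lemma \ref{basic}. The first case gives an edge $a$ of this network and $t>0$ such that
\[
\dim\kr{L+tE_a}{B}=\dim\kr{L'+tE_a}{B}\ge\dim\kr{L'+tE_a}{e_1}>\dim R .
\]
This edge cannot enter a leader, so it belongs to $\G$. $\square$

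The next lemma says that a single edge can gain everything a new leader would add, although it may lose part of what was already controllable.

\begin{lemma}\label{swap}
For a follower $i$, put $d(i)=\dim(R+\kr{L}{e_i})-\dim R$. If $a$ is a forward edge entering $i$, then $\dim\kr{L+E_a}{B}\ge d(i)+m+1$.
\end{lemma}
Proof: Put $L'=L+E_a$ and $R'=\kr{L'}{B}$. We have
\[
(sI-L')^{-1}B-(sI-L)^{-1}B=(sI-L)^{-1}e_i\cdot v_a^T(sI-L')^{-1}B .
\]
The last row vector is nonzero by Lemma \ref{basic} applied to $L'$. Hence every $y$ orthogonal to $R+R'$ satisfies $y^T(sI-L)^{-1}e_i=0$. This means $R+R'\supseteq\kr{L}{e_i}$. Moreover, $R\cap R'$ contains $\one$ and the columns of $B$, which are independent. Thus
\[
\dim R'=\dim(R+R')-\dim R+\dim(R\cap R')\ge d(i)+m+1.\qquad\square
\]

\subsection{The exact range}

\begin{theorem}\label{th:dir}
If all $n$ agents are reachable from the $m$ leaders, then
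\begin{equation}\label{range}
\kappa\le\omega\le\frac{\kappa}{\kappa+1}\,(n-m).
\end{equation}
Conversely, any positive integers $n,m,\kappa,\omega$ satisfying (\ref{range}) are realized by a strongly connected network with unit weights.
\end{theorem}
Proof: (Bounds) The lower bound is in Lemma \ref{basic}. Let $i_1,\dots,i_\kappa$ be additional leaders that give controllability. Put $d_0=\dim R-m$ and $d_k=d(i_k)$. Then $d_0+d_1+\dots+d_\kappa\ge n-m$.

Lemma \ref{gain} gives $\omega\le n-m-d_0$. For $k\ge1$, adjust one edge as in Lemma \ref{swap} and apply Lemma \ref{gain} to the new network. This gives
\[
\omega\le1+n-(d_k+m+1)=n-m-d_k .
\]
Some $d_k$ with $0\le k\le\kappa$ is at least $(n-m)/(\kappa+1)$, and (\ref{range}) follows.

(Realization) Let $\kappa_0,\omega_0$ be the prescribed values, and put $\ell=n-m-\omega_0$. Then (\ref{range}) says $\kappa_0\le\omega_0\le\kappa_0\ell$. Attach $\kappa_0+1$ disjoint nonempty directed paths to leader $1$. One has $\ell$ followers. The others have at most $\ell$ followers each and $\omega_0$ in total. Join the other leaders to agent $1$ in both directions, and send an edge from the end of each path to agent $1$. These last edges make the graph strongly connected. They enter leaders, so they may be ignored.

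Give the paths arbitrary positive weights, and consider a left eigenvector $y$ with eigenvalue $\lambda$ that vanishes on the leaders. Along a path with successive weights $w_1,\dots,w_c$, its entries satisfy
\[
(w_k-\lambda)y_k=w_{k+1}y_{k+1}\quad(k<c),\qquad (w_c-\lambda)y_c=0 .
\]
They are determined by $y_1$, which can be nonzero exactly when $\lambda$ is a weight on this path. The only other condition is that the products $w_1y_1$ sum to zero over all paths. Hence the system is controllable if and only if no weight occurs on two different paths, in agreement with \cite[Proposition 1]{ZGW}.

With unit weights, the eigenvectors in question are the zero-sum vectors on the first agents of the $\kappa_0+1$ paths. Thus $\kappa=\kappa_0$. In any successful adjustment the unchanged path edges lie on a single path, so $\omega\ge n-m-\ell=\omega_0$. Giving the $k$-th of the other paths the constant weight $k+1$ attains this value. $\square$

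\begin{remark}
For rational weights, an adjustment within the upper bound can be found in polynomial time without knowing $\kappa$. Use the largest of $d_0$ and all the $d(i)$. In Lemma \ref{gain} it is enough to try $t=1,\dots,n^2$, since the minors of the controllability matrix have degree less than $n^2$ in $t$.
\end{remark}

\section{Exchange under undirected topologies}

In this section and the next, the network is undirected and connected.

\subsection{Links as inputs}

\begin{lemma}\label{rankone}
Let $A$ be a real symmetric $n\times n$ matrix, and let $b$ be a vector that is not orthogonal to $\kr{A}{B}$. Then $\kr{A+tbb^T}{B}=\kr{A}{B,b}$ for all but at most $n-1$ nonzero real values of $t$.
\end{lemma}
Proof: Put $A_t=A+tbb^T$ and $W=\kr{A}{B,b}=\kr{A_t}{B,b}$. Suppose $t\ne0$ and $\kr{A_t}{B}\ne W$. The orthogonal complement of $\kr{A_t}{B}$ in $W$ contains an eigenvector $y$ of $A_t$, with eigenvalue $\lambda$ say. We have $B^Ty=0$. Also $b^Ty\ne0$, since otherwise $y\perp W$. Scale $y$ so that $b^Ty=1$. Then $(\lambda I-A)y=tb$, and
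\[
tB^T\adj(\lambda I-A)b=\det(\lambda I-A)B^Ty=0 .
\]
The polynomial vector $B^T\adj(sI-A)b$ is nonzero by hypothesis and has degree at most $n-1$. This leaves at most $n-1$ values of $\lambda$. Each of them determines $t$. Indeed, if $(\lambda I-A)\tilde y=\tilde tb$ and $b^T\tilde y=1$, then $t=\tilde y^T(\lambda I-A)y=\tilde t$. $\square$

For a finite set $F$ of vectors, let $R_F$ be the smallest subspace that contains $R$ and is invariant under $L$ and all $bb^T$, $b\in F$. A set of links is identified with its set of vectors $b_f$. A subspace is $bb^T$-invariant exactly when it contains $b$ or is orthogonal to $b$. So $R_F$ is computed as follows: start from $R$, and add $\kr{L}{b}$ as long as some $b\in F$ is neither contained in nor orthogonal to the current space.

\begin{proposition}\label{hull}
Let $L'=L+\sum_{b\in F}t_bbb^T$. Then $\kr{L'}{B}\subseteq R_F$. For each $\eta>0$, equality holds for some $t_b\in\{0,\eta,\dots,n\eta\}$, and these can be found in polynomial time for rational data. In particular, a set $F$ of links is a repair set if and only if $R_F=\R^n$.
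\end{proposition}
Proof: The inclusion holds because $R_F$ is $L'$-invariant. Let $b_1,b_2,\dots$ be the vectors used in computing $R_F$, and put $R_k=\kr{L}{B,b_1,\dots,b_k}$. Suppose that $L_{k-1}=L+\sum_{j<k}t_jb_jb_j^T$ has controllable subspace $R_{k-1}$. By Lemma \ref{rankone}, some $t_k\in\{\eta,\dots,n\eta\}$ gives $L_k$ the controllable subspace
\[
\kr{L_{k-1}}{B,b_k}=\kr{L_{k-1}}{B,b_1,\dots,b_k}=R_k .
\]
The first equality uses $b_1,\dots,b_{k-1}\in R_{k-1}$, and the second uses Lemma \ref{basic}. Each $t_k$ is found by at most $n$ rank computations. $\square$

The following rules depend only on the graph.

\begin{definition}
Given a set $F$ of links, the certified agents form the smallest set that contains $\V_l$ and obeys these rules:\\
(a) if $u$ is certified and $uv\in F$, then $v$ is certified;\\
(b) if all links at $v$ belong to $F$, then $v$ is certified;\\
(c) if $u$ and all its neighbors except one are certified, then so is that neighbor.
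\end{definition}

\begin{lemma}\label{cert}
For any positive weights, $e_v\in R_F$ for every certified agent $v$.
\end{lemma}
Proof: In rule (a), $e_u-e_v$ is not orthogonal to $e_u\in R_F$, so it lies in $R_F$. Rule (c) follows from $Le_u\in R_F$.

In rule (b), we may assume that $v$ is a follower. By Lemma \ref{basic}, one link vector at $v$ is not orthogonal to $R$, so it lies in $R_F$. The other link vectors at $v$ have inner product $\pm1$ with it, so they lie in $R_F$ too. Therefore $Le_v=\sum_uw_{uv}(e_v-e_u)\in R_F\cap\one^\perp$. Since $L$ is bijective on this space and $\ker L=\spn\{\one\}\subseteq R$, we get $e_v\in R_F$. $\square$

\subsection{The square-root law}

Say that a link \emph{sees} a vector $y$ if $y$ takes different values at its two ends. If $Ly=\lambda y$, this equation survives any change on links that do not see $y$. This remains true when the two directions of a link are changed separately. To force many changes, we need many eigenvectors of which each link sees only a few.

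Let $H$ be a connected graph with $N\ge2$ nodes. Let $p_1,\dots,p_d\in\mathbb{Q}^N$, $d\ge1$, be orthogonal to each other and to $\one$, and suppose that they all vanish at a node $o$. A \emph{block} has an agent $(u,\alpha)$ for each node $u$ of $H$ and each $\alpha\in\{-d,\dots,d\}$. Two distinct agents $(u,\alpha)$ and $(v,\beta)$ are linked if $u=v$ or $u$ is adjacent to $v$.

Take $h\ge1$ blocks and identify their agents $(o,0)$ into one \emph{hub}. Attach any number of pendant agents to the hub. For $\delta>0$, let $y_{k,j}$ vanish outside block $j$, and on block $j$ let
\begin{equation}\label{modes}
y_{k,j}(u,\alpha)=\delta p_k(u)+\begin{cases}1,&\alpha=k,\\-1,&\alpha=-k,\\0,&\text{otherwise.}\end{cases}
\end{equation}
These $hd$ vectors are pairwise orthogonal and vanish at the hub. Let $Y$ be their span.

\begin{proposition}\label{realize}
Fix an agent $\ell$ of the form $(u,0)$ in one block. In polynomial time one can find a rational $\delta>0$ and positive rational link weights such that\\
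1. $Ly_{k,j}=(N+2k)y_{k,j}$ for all $k$ and $j$;\\
2. $\kr{L}{e_\ell}\supseteq Y^\perp$.
\end{proposition}
Proof: See the Appendix. $\square$

\begin{theorem}\label{th:sqrt}
The following two assertions hold.\\
1. Every connected undirected network with at least one leader satisfies $\kappa/2\le\sigma\le2\sqrt{3\kappa n}$, and hence $\omega\le4\sqrt{3\kappa n}$.\\
2. For all integers $1\le\kappa_0\le n-2$, there is a connected undirected weighted network with $n$ agents, one leader and $\kappa=\kappa_0$, such that $\min\{\sigma,\omega\}\ge\sqrt{\kappa_0n}/33$.
\end{theorem}
Proof: For assertion 1, the lower bound is in Lemma \ref{basic}. For the upper bound, assume $\kappa\ge1$ and fix $\kappa$ additional leaders that give controllability. By Lemma \ref{cert} and Proposition \ref{hull}, any $F$ that certifies them is a repair set. Put $\theta=\sqrt{3n/\kappa}$. If $\theta<2$, the claimed bound exceeds $n$ and a spanning tree will do. So let $\theta\ge2$. We use the neighborhood packing familiar from diameter bounds \cite{EPPT}.

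Call $v$ \emph{light} if $\deg v+1\le\theta$. Initially, let $U$ consist of the leaders and the light agents. Treat the $\kappa$ additional leaders in turn. For each, take a shortest path from it to $U$ and put the links of this path into $F$. If the path ends at a light agent, also put all links at that agent into $F$. Mark the agents of the path at distances $3,6,9,\dots$ from $U$, and then add the path to $U$.

The path ends at a leader, at a light agent, or on an earlier path. By induction and rules (a) and (b), all its agents are certified. A path with $c$ marks has at most $3c+2$ links. If it ends at a light agent $v$, its last link, if any, is a link at $v$. So in either case the step adds at most $3c+\theta$ links.

Marked agents are not light, and any two of them are at distance at least $3$. Their closed neighborhoods are therefore disjoint and have more than $\theta$ agents each. So there are at most $n/\theta$ marks, and
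\[
|F|\le3n/\theta+\kappa\theta=2\sqrt{3\kappa n}.
\]

For assertion 2, first let $n\le16\kappa_0$. Take a star with the leader at its center, $\kappa_0+1$ links of weight $1$, and the other links of weights $2,3,\dots$. The eigenvectors vanishing at the center are the zero-sum vectors on the leaves of weight $1$. Hence $\kappa=\kappa_0$, and $\min\{\sigma,\omega\}\ge\kappa_0/2\ge\sqrt{\kappa_0n}/8$.

Now let $n>16\kappa_0$, and put $d=\lfloor\sqrt{(n-1)/(16\kappa_0)}\rfloor\ge1$. Let $H$ be the path on $1,\dots,d+2$, let $o=d+2$, and take the orthogonal vectors
\begin{equation}\label{helmert}
p_k=e_1+\dots+e_k-ke_{k+1},\qquad k=1,\dots,d .
\end{equation}
Use $h=\kappa_0+1$ blocks. They have $1+h(2d^2+5d+1)\le1+16\kappa_0d^2\le n$ agents, and pendant agents make up the rest. Let $\ell_j$ be the agent $(1,0)$ of block $j$. Apply Proposition \ref{realize} with the single leader $\ell=\ell_1$.

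An eigenvector vanishing at $\ell_1$ lies in $Y$, so it is a combination of $y_{k,1},\dots,y_{k,h}$ for one $k$. Since $y_{k,j}$ equals $\delta$ at $\ell_j$ and $0$ at the other $\ell_{j'}$, the combination cannot vanish at all of $\ell_1,\dots,\ell_h$. So these $h$ leaders control the system. Fewer cannot, as $L$ has an eigenvalue of multiplicity at least $h$. Thus $\kappa=\kappa_0$.

Across the edge $\{u,u+1\}$ of $H$, only $p_{u-1}$ and $p_u$ can change value. By (\ref{modes}), each link therefore sees at most four of the vectors $y_{k,j}$. A matrix controllable from one input has only one-dimensional eigenspaces. Hence, for each $k$, the links touched by a successful adjustment must see at least $h-1$ of $y_{k,1},\dots,y_{k,h}$. This holds whether or not the adjustment is symmetric. Since $n\ge17$,
\[
\min\{\sigma,\omega\}\ge\frac{\kappa_0d}{4}\ge\frac{\sqrt{\kappa_0(n-1)}}{32}\ge\frac{\sqrt{\kappa_0n}}{33}.\qquad\square
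\]

On sparse graphs the exchange is much cheaper.

\begin{corollary}
Let the network be connected and undirected. If its maximum degree is $\Delta$, then $\sigma\le\Delta\kappa$. If every subgraph has average degree at most $c$, then $\sigma\le(2c+\log_2n)\kappa$.
\end{corollary}
Proof: The first bound follows from rule (b). For the second, consider the balls around an additional leader. While all agents in a ball have degree greater than $2c$, the next ball is at least twice as large. So some agent of degree at most $2c$ lies within distance $\log_2n$. Take all its links and a shortest path to it. $\square$

\subsection{Links chosen from the topology alone}

A zero forcing set of leaders controls the network for all positive weights \cite{MZC}. The next theorem replaces such leaders by adjustable links at no extra cost.

\begin{theorem}\label{th:zf}
Let $\G$ be connected and undirected, let $\V_l\neq\emptyset$, and let $\V_l\cup S$ be a zero forcing set. There is a set $F$ of at most $|S|$ links, depending only on $\G$, $\V_l$ and $S$, that is a repair set for every choice of positive weights.
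\end{theorem}
Proof: Start with $F=\emptyset$, and let $C$ denote the current set of certified agents. We enlarge $F$ until $C=\V$ while keeping $|F|\le|C\cap S|$. Suppose $C\ne\V$. If an agent of $S\setminus C$ has a neighbor in $C$, add the link between them. This certifies a new member of $S$.

Otherwise there is no link between $C$ and $S\setminus C$. By connectivity, $C\cup S\ne\V$. Since $C\cup S$ is a zero forcing set, one of its members $u$ has exactly one neighbor $v$ outside it. If $u$ were in $C$, all its other neighbors would be in $C$, and $v$ would be certified by rule (c). So $u\in S\setminus C$, and its $\deg u-1$ other neighbors are in $S\setminus C$ as well. Add all links at $u$. By rules (b) and (a), these $\deg u$ links certify at least $\deg u$ new members of $S$.

When $C=\V$, Lemma \ref{cert} and Proposition \ref{hull} finish the proof. $\square$

\begin{remark}
Let $Z(\G)$ be the least size of a zero forcing set, and take one agent of such a set as the only leader. Theorem \ref{th:zf} gives at most $Z(\G)-1$ fixed links on which arbitrarily small changes make the spectrum of any weighted Laplacian of $\G$ simple. The perturbation in \cite[Theorem 3.1]{PPP} involves all links.
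\end{remark}

\section{An application: finding the fewest links}

We now turn to computing a small repair set. Put $C_0=R$, and $C_f=\kr{L}{b_f}$ for each link $f$. Call two indices \emph{coupled} if their subspaces are not orthogonal. For a set $F$ of links, this relation splits $F\cup\{0\}$ into connected components, whose number we denote by $\nu(F)$. Since $L$ is symmetric, an $L$-invariant subspace is orthogonal to $b_f$ if and only if it is orthogonal to $C_f$. Hence $R_F$ is the sum of the subspaces in the component of $0$. Define
\[
\Phi(F)=n-\dim\Big(C_0+\sum_{f\in F}C_f\Big)+\nu(F)-1 .
\]
Then $\Phi(\emptyset)=r$, and $\Phi(F)=0$ if and only if $F$ is a repair set.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm}\\
\midrule
Set $F=\emptyset$.\\
\textbf{while} $\Phi(F)>0$\\
\qquad add to $F$ a link $f$ that minimizes $\Phi(F\cup\{f\})$;\\
\textbf{end while}\\
Compute new weights on $F$ by Proposition \ref{hull}.\\
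\bottomrule
\end{tabular}
\end{center}

The analysis adapts the one used for connected dominating sets in \cite{Ruan}.

\begin{theorem}\label{th:greedy}
For a connected undirected network with rational weights and $r\ge1$, the algorithm runs in polynomial time. It makes the system controllable by changing at most $\sigma\,(2+\ln(r/\sigma))$ links.
\end{theorem}
Proof: Adding a link $f$ to $F$ lowers $\Phi$ by
\[
\gamma(f,F)=\mu(f,F)+c(f,F)-1 .
\]
Here $\mu(f,F)$ is the increase in dimension, and $c(f,F)$ is the number of components of $F\cup\{0\}$ coupled to $f$. The formula also holds for $f\in F$, with $\mu=0$ and $c=1$.

Suppose $\Phi(F)>0$. By connectivity, some link $f=uv$ has $e_u\in R_F$ and $e_v\notin R_F$. It is coupled to the component of $0$. If $\mu(f,F)=0$ and $c(f,F)=1$, then $b_f\in R_F$, which is false. So each step lowers $\Phi$ by at least $1$. In particular $\sigma\le r$, and the running time is polynomial.

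Order a minimum repair set as $f_1,\dots,f_\sigma$ so that each $f_k$ is coupled to $0$ or to an earlier link. Put $F_k=F\cup\{f_1,\dots,f_k\}$. Clearly $\mu(f_k,F_{k-1})\le\mu(f_k,F)$. Every component of $F_{k-1}\cup\{0\}$ other than that of $0$ is a component of $F\cup\{0\}$, so $c(f_k,F_{k-1})\le c(f_k,F)+1$. Since $\Phi(F_\sigma)=0$,
\[
\Phi(F)=\sum_{k=1}^\sigma\gamma(f_k,F_{k-1})\le\sigma\big(\max_f\gamma(f,F)+1\big).
\]
Let $\Phi_j$ be the value after $j$ steps. The last inequality gives $\Phi_{j+1}-\sigma\le(1-1/\sigma)(\Phi_j-\sigma)$.

If $r<2\sigma$, there are fewer than $2\sigma$ steps. Otherwise let $j$ be the last index with $\Phi_j\ge2\sigma$. Then $\sigma\le re^{-j/\sigma}$, so $j\le\sigma\ln(r/\sigma)$. As $\Phi_{j+1}\le2\sigma-1$, at most $2\sigma$ steps follow the $j$-th. $\square$

\begin{theorem}\label{th:hard}
Fix $0<\varepsilon<1$. Unless P${}={}$NP, no polynomial-time algorithm finds a repair set of size at most $(1-\varepsilon)\sigma\ln r$ for all connected undirected networks with one leader, rational weights and sufficiently large $r$.
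\end{theorem}
Proof: Let nonempty sets $S_1,\dots,S_M$ cover $\{1,\dots,d\}$, and let $\tau$ be the least number of them that do so. Let $H$ be a star with center $o$ and a group of $|S_j|+1$ leaves for each $j$. If $k$ is the $i$-th element of $S_j$, let $p_k$ on group $j$ be the $i$-th vector in (\ref{helmert}). Let all other entries of $p_k$ be $0$. These vectors are orthogonal to each other and to $\one$. Apply Proposition \ref{realize} with one block and the leader $(o,0)$, and write $y_k=y_{k,1}$.

The $y_k$ vanish at the leader, so $R=Y^\perp$ and $r=d$. Their eigenvalues are distinct, so $R+C_f$ contains every $y_k$ that $f$ sees. If $u$ is the first leaf of group $j$, the link from the leader to $(u,0)$ sees all $y_k$ with $k\in S_j$, and its vector is not orthogonal to $R$. Hence $\sigma\le\tau$.

Conversely, a repair set must see every $y_k$. By (\ref{modes}), the indices seen by a link $f$ lie in a single set $S_{j(f)}$, with at most two exceptions.

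Dinur and Steurer \cite{DS} proved that, for every $\alpha>0$, it is NP-hard to approximate set cover on $u$ elements within $(1-\alpha)\ln u$. Suppose the algorithm in the statement exists, and take a set cover instance with $u$ large. The usual greedy cover leaves at most $\tau$ elements after $\lceil\tau\ln(u/\tau)\rceil$ steps, so it has at most $\tau(2+\ln(u/\tau))$ sets. If $\tau\ge u^{\varepsilon/4}$, its ratio is at most $(1-\varepsilon/4)\ln u+2$.

Now let $\tau<u^{\varepsilon/4}$. Replace every element by $q=\lceil u^{\varepsilon/2}\rceil$ copies, and build the network with $d=qu$. The algorithm returns a repair set $F$ with
\[
|F|\le(1-\varepsilon)\tau\ln(qu)<q/2 .
\]
There are fewer than $q$ exceptions in total, so every element has a copy that is not one of them. The sets $S_{j(f)}$, $f\in F$, therefore form a cover, of ratio at most $(1-\varepsilon/2)\ln u+1$.

Running both procedures and keeping the smaller valid cover gives the ratio $(1-\varepsilon/5)\ln u$ for all large $u$. Hence P${}={}$NP. $\square$

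\section{Examples}

\begin{example}\label{ex:zgw}
Let $L$ be the Laplacian in Example 1 of \cite{ZGW}, with agent $1$ as the leader. Let $L'$ arise by changing the weight of the edge $(1,3)$ from $1$ to $2$:
\[
L=\begin{pmatrix}0&0&0&0\\-1&1&0&0\\-1&-1&2&0\\-1&-1&-1&3\end{pmatrix},\qquad
(e_1,L'e_1,L'^2e_1,L'^3e_1)=\begin{pmatrix}1&0&0&0\\0&-1&-1&-1\\0&-2&-5&-14\\0&-1&0&6\end{pmatrix}.
\]
Since $L^2e_1=Le_1$, we have $r=2$. The second matrix has determinant $9$, so $\omega=1$. The fewest number of edges can therefore be smaller than the rank deficiency.
\end{example}

\begin{example}
Attach two paths of $\ell$ followers each to one leader, with unit weights. If the paths are directed away from the leader, then $\kappa=1$ and $\omega=\ell$, as in the proof of Theorem \ref{th:dir}. If they are undirected, the system is still uncontrollable by symmetry. But an end agent is a zero forcing set, so $\sigma=1$ by Theorem \ref{th:zf}.
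\end{example}

\begin{example}
Take the undirected $q\times q$ grid with unit weights and a corner leader. Reflection in the diagonal shows that $r\ge q(q-1)/2$. A side through the leader is a zero forcing set, so $\sigma\le q-1$. The eigenvalues are $4-2\cos(\pi i/q)-2\cos(\pi j/q)$ for $0\le i,j<q$, so $4$ has multiplicity $q-1$. Each adjusted link lowers a multiplicity by at most one, and hence $\sigma\ge q-2$.
\end{example}

\section{Conclusion}

This paper has compared the two ways of repairing an uncontrollable consensus network. Under directed topologies, the possible numbers of adjusted edges were determined exactly in terms of the numbers of agents, leaders and missing leaders. Under connected undirected topologies, the worst case has order $\sqrt{\kappa n}$, zero forcing leaders can be exchanged one for one, and the approximation threshold of symmetric weight adjustment is $\ln r$. We have not determined the best constant in the square-root law, or whether its order is attained with unit weights.

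\section{Appendix}

Proof of Proposition \ref{realize}. We first produce the eigenvectors on one block. We then make all other modes controllable without disturbing them.

Part 1: Put $D=2d+1$ and $\lambda_k=N+2k$, and identify the vectors on a block with $\R^N\otimes\R^D$. In $\R^D$, let $z_k=e_k-e_{-k}$ and $\Pi=\one\one^T/D$. Then (\ref{modes}) reads $y_k=\one\otimes z_k+\delta p_k\otimes\one$.

Call the agents with a given first coordinate $u$ a \emph{layer}. Give the links between layers the weight $1/D$, and the links inside layer $u$ the weight $(N-\deg_Hu)/D$. Then add $k$ to the weight between $(u,k)$ and $(u,-k)$, for all $u$ and $k$. All weights are at least $1/D$. With $L_H$ the unweighted Laplacian of $H$, the resulting Laplacian is
\[
L_0=L_H\otimes\Pi+NI\otimes(I-\Pi)+I\otimes\sum_kk\,z_kz_k^T .
\]
It satisfies $L_0(\one\otimes z_k)=\lambda_k\one\otimes z_k$ and $L_0(p_k\otimes\one)=L_Hp_k\otimes\one$.

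Call an $N\times N$ matrix \emph{admissible} if its off-diagonal entries vanish at nonadjacent pairs of $H$. An admissible matrix exists with any prescribed row sums and column sums of equal total. To obtain one, start with the diagonal matrix of the row sums. Then add multiples of $e_u(e_u-e_v)^T$ along a spanning tree. These matrices have zero row sums, and their vectors of column sums span $\one^\perp$.

Since $p_k\perp\one$, we can choose admissible $P_k$ with
\[
P_k\one=(\lambda_kI-L_H)p_k,\qquad P_k^T\one=0 .
\]
For $l\ne k$, orthogonality gives $\one^TP_l^Tp_k=-p_l^TL_Hp_k=\one^TP_k^Tp_l$. So we can choose admissible $Q_{lk}$ with
\[
Q_{lk}\one=P_l^Tp_k,\qquad Q_{kl}=Q_{lk}^T,
\]
taking $Q_{kk}=\diag(P_k^Tp_k)$. Define the symmetric matrices
\[
L_1=\frac12\sum_l\big(P_l\otimes\one z_l^T+P_l^T\otimes z_l\one^T\big),\qquad
L_2=-\frac D4\sum_{l,k}Q_{lk}\otimes z_lz_k^T .
\]
Both have zero row sums, and their off-diagonal entries are supported on links. Using $z_k^Tz_k=2$, we find
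\[
L_1(\one\otimes z_k)=(\lambda_kI-L_H)p_k\otimes\one,\qquad L_2(p_k\otimes\one)=0,
\]
\[
L_1(p_k\otimes\one)=\frac D2\sum_lP_l^Tp_k\otimes z_l=-L_2(\one\otimes z_k).
\]
Therefore $(L_0+\delta L_1+\delta^2L_2)y_k=\lambda_ky_k$ for every $\delta$.

Let $\beta$ be the largest absolute value of an entry of $L_1$ or $L_2$, and take $\delta=1/(4D(1+\beta))$. Then $L_0+\delta L_1+\delta^2L_2$ is a Laplacian of the block, with all weights at least $1/(2D)$. Use it on every block, and give the pendant links weight $1$. Since $y_{k,j}$ vanishes on all other blocks and on the pendant links, assertion 1 holds.

Part 2: Fix a block. For a nonempty set $T$ of nodes of $H$, let $U_T$ be the space of vectors supported on the layers in $T$ and orthogonal to $\one,y_1,\dots,y_d$. These $d+1$ vectors are independent on every single layer, so $\dim U_T=D|T|-d-1$. If $u\in T$ and $v\notin T$, then $U_T\cap U_{\{u,v\}}=U_{\{u\}}$. Counting dimensions gives $U_T+U_{\{u,v\}}=U_{T\cup\{v\}}$. Hence the spaces $U_{\{u,v\}}$, over all edges $uv$ of $H$, span a subspace of codimension $d$ in the zero-sum vectors of the block.

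The zero-sum spaces of the blocks and of the pendant links have direct sum $\one^\perp$. The spaces $U_{\{u,v\}}$ of all blocks, the pendant link vectors and $\one$ thus span a space of dimension $n-hd$. They are all orthogonal to $Y$, so this space is $Y^\perp$.

In each block put $g_u=e_u\otimes(2e_0-e_1-e_{-1})\in U_{\{u\}}$. Let $F$ consist of all the $g_u$, the pendant link vectors, and, for each block and each ordered pair $(u,v)$ of adjacent nodes, a rational basis of $U_{\{u,v\}}$ with no member orthogonal to $g_u$. To get such a basis, extend $g_u$ to a basis and add $g_u$ to the members orthogonal to it.

Form $R_F$ for the leader $\ell$. It contains $\one$ by Lemma \ref{basic}. It also contains the vector $g_u$ of the layer of $\ell$, which has entry $2$ at $\ell$. If it contains $g_u$, then for every neighbor $v$ of $u$ it contains $U_{\{u,v\}}$, and hence $g_v$. It therefore contains $g_o$ of the leader's block. That vector is orthogonal neither to the vectors $g_o$ of the other blocks nor to the pendant link vectors. So the same argument applies to every block, and $R_F\supseteq Y^\perp$.

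Finally, apply Proposition \ref{hull} with $\eta=\big(4Dn\sum_{b\in F}\|b\|_\infty^2\big)^{-1}$. Each $b\in F$ is supported on a clique and is orthogonal to $\one$. The matrix $L'=L+\sum_bt_bbb^T$ is therefore a Laplacian of the same graph, with all weights at least $1/(4D)$. Since $F\perp Y$, it still satisfies assertion 1. Its controllable subspace is $R_F$, which gives assertion 2. All steps are rational linear algebra on data of polynomial size. $\square$

\end{document}
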